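# Shift-Share Designs When the Shares Respond to the Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-experimental shift-share designs let exposure shares be correlated with the residual, but do not let them respond to the shocks. We ask what can be learned when they do respond, in a linear constant-effects model where no pre-shock shares are observed. If each region chooses its shares to maximize its shock exposure net of an arbitrary cost, one tail of the randomization test that treats the shares as fixed remains valid in finite samples, for any known shock assignment process. If instead the shares are gross substitutes and the shocks are bounded, independent, and individually negligible, the same tail of a shock-level *t*-test is asymptotically valid. Neither result requires the response to be small or known. Two such tests give a confidence set for the treatment effect. In a benchmark design with binary shocks and fully specialized regions, tests of this form recover the sharp identified set. With Gaussian errors in that design, robustness to the response costs exactly half of the sample in terms of local power.

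## 1 Introduction

Shift-share instruments weight a set of shocks by exposure shares, and in most applications someone chose the shares. Regions specialize in industries, importers select suppliers, and firms select banks. When the shocks are anticipated or persistent, these choices reflect them. Autor et al. (2013), for example, lag their employment shares by a decade out of concern that employment anticipated trade with China.

Borusyak et al. (2022; hereafter BHJ) show that quasi-random shocks justify shift-share instrumental variable (SSIV) regressions however the shares are correlated with the residual. The shares may not, however, depend on the shocks. A footnote to their Section 4.3 describes how this can fail: flexible labor markets move into industries with persistently favorable shocks, and flexibility may be related to the residual. The remedy there is to use older shares. This requires data from a time when the shocks could not be foreseen, and it tends to weaken the first stage. We ask what random shocks identify when no such shares are available.

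Our approach starts from revealed preference. A group of regions that adapts to the shocks may be exposed to better shocks than chance would give, but not to systematically worse ones. As a statement about means this is elementary. Inference needs more, because the response also changes the variance and shape of the test statistic's distribution, as well as the standard error computed from the observed shares. We give two sets of conditions under which the lower tail nevertheless needs no correction.

First, suppose each region maximizes its shock exposure net of an arbitrary cost. Then the lower-tail randomization test that holds the shares at their observed values controls size in finite samples. The shock assignment process must be known but is otherwise arbitrary; exchangeability is enough. If the shares obey only the law of supply, the worst-case size is exactly twice the nominal level, for levels up to one half.

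Second, suppose each share increases in its own shock, with cross effects bounded by a multiple of the own effect. Gross substitutes are the leading case. With bounded, independent, and individually negligible shocks of unknown distribution, a heteroskedasticity-robust shock-level *t*-test is then asymptotically valid in its lower tail. This follows from a one-sided central limit theorem for sums whose weights depend on the summands.

Although the tests are one-sided, they bound the treatment effect from both sides. We apply one test to regions with high residuals and one to regions with low residuals. With exchangeable shocks, bounded data, and a first stage, the radius of the resulting confidence set is controlled by two observed quantities, provided they are small. One is the square root of the Herfindahl index of BHJ. The other is the *exposure gap*: the exposure-weighted mean shock minus the unweighted mean shock. Under these conditions, SSIV is consistent when both vanish. A single balance statistic can thus confirm that feedback is harmless.

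We then study optimality in a benchmark design with binary shocks and one industry per region. There our family of tests recovers the sharp identified set, whose width can be of the order of the exposure gap. With Gaussian errors and no actual feedback, the best feedback-robust test has the local power of the best conventional test on half as many regions, and one of our tests attains it.

Existing shock-based inference, including Adão et al. (2019) and the randomization tests of Alvarez et al. (2022) and Borusyak and Hull (2023), conditions on predetermined exposure. Goldsmith-Pinkham et al. (2020) instead assume exogenous shares. The closest work relaxes these requirements in other ways. Gao (2024) lets a network respond to a randomized treatment, and builds her instrument from the pre-treatment network. Gao and Xu (2026) let latent industry characteristics drive both shares and shocks, and remove the resulting bias using approximate low-rank structure. We use neither earlier shares nor a factor structure. In exchange we restrict the direction of the response and generally obtain bounds. Jaeger et al. (2018) study a different consequence of persistence, lagged shocks in the residual, which we rule out.

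We also borrow several ideas. Using an observed imbalance to bound one-sided selection follows Lee (2009) and Gerard et al. (2020), and Nevo and Rosen (2012) derive bounds from signed instrument endogeneity. Caughey et al. (2017) validate a randomization test under a bounded null by comparing it with an infeasible exact test; we make such a comparison using a value function. The pairing argument behind the factor of two is the one used for the jackknife+ by Barber et al. (2021). Our limit theorem uses the method of Stein (1972). The tail that we discard is the one affected by the winner's curse (Andrews et al. 2024).

Section 2 describes the setting. Section 3 establishes one-sided validity, and Section 4 constructs the confidence set. Section 5 studies optimality, Section 6 discusses practice, and Section 7 concludes.

## 2 Setting and Motivation

### 2.1 Shift-Share IV with Feedback

We observe regions $\ell=1,\dots,L$ and shocks $g=(g_1,\dots,g_N)'$ to $N\ge2$ industries. The model and instrument are

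$$y_\ell=\beta x_\ell+w_\ell'\gamma+\varepsilon_\ell,\qquad z_\ell=\sum_n s_{\ell n}g_n,$$

where $w_\ell$ includes a constant. Regression weights $e_\ell>0$ sum to one. The shares of each region lie in the unit simplex $\Delta\subset\mathbb R^N$. Writing $\perp$ for residuals from an $e_\ell$-weighted projection on $w_\ell$, the SSIV estimator is

$$\hat\beta=\frac{1}{\hat\pi}\sum_\ell e_\ell z_\ell y_\ell^\perp,\qquad \hat\pi=\sum_\ell e_\ell z_\ell x_\ell^\perp .$$

Average exposure to shock $n$ is $s_n=\sum_\ell e_\ell s_{\ell n}$. We write $s=(s_n)_n$ and use $\|\cdot\|$ for the Euclidean norm, so $\|s\|^2$ is the Herfindahl index.

We depart from BHJ by letting the shares be outcomes. Region $\ell$ has an unknown response function $\mathbf s_\ell(\cdot)$ with values in $\Delta$, defined on a convex set $\mathcal G$ that contains the support of the shocks. We see only its value $\mathbf s_\ell(g)=(s_{\ell n})_n$ at the realized shocks.

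Let $\mathcal I$ collect $\{e_\ell,w_\ell,\varepsilon_\ell,\mathbf s_\ell(\cdot)\}_\ell$ and the other objects we call *predetermined*. Our assumptions on the shocks will be conditional on $\mathcal I$. Residuals may therefore be arbitrarily related to each other and to the response functions. The treatment may depend on the shocks and shares in any way. As usual, the shocks affect the outcome only through the treatment. All functions are assumed measurable.

Even rare responses bias SSIV. Suppose a random half of the shocks equal $1$ and the rest equal $-1$. Each region has one industry, $e_\ell=1/L$, $w_\ell=1$, $x_\ell=z_\ell$, and the $\varepsilon_\ell$ are independent random signs. With probability $2m$, a region with $\varepsilon_\ell=1$ draws its industry from those with positive shocks. All other regions draw from the full set of industries. As $L,N\to\infty$ the Herfindahl index vanishes and the first stage is perfect, yet $\hat\beta-\beta\xrightarrow{p}m/(1-m^2)$.

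### 2.2 Restrictions on the Share Response

Some restriction on the response is necessary, as Proposition 4 will show. We sign the shocks so that a higher $g_n$ makes industry $n$ more attractive, and consider two alternative assumptions.

**Assumption 1** *(Optimizing shares)*: For each $\ell$ there is a predetermined cost $C_\ell:\Delta\to(-\infty,\infty]$, not identically infinite, such that $\mathbf s_\ell(g)$ maximizes $v'g-C_\ell(v)$ over $v\in\Delta$, for all $g\in\mathcal G$.

**Assumption 2** *(Bounded cross effects)*: There is a non-random $K\ge1$ such that, whenever $g,\tilde g\in\mathcal G$ differ only in coordinate $n$ and $g_n>\tilde g_n$,

$$\|\mathbf s_\ell(g)-\mathbf s_\ell(\tilde g)\|_1\le K\,\big(s_{\ell n}(g)-s_{\ell n}(\tilde g)\big)\quad\text{for all }\ell. \tag{1}$$

Assumption 1 permits fixed costs, capacity limits, and discrete choices. Predetermined shares correspond to a cost that is finite at a single point. Assumption 2 holds with $K=2$ for gross substitutes, meaning that a rise in $g_n$ weakly lowers every other share. Larger values of $K$ permit complementarities. Both assumptions exclude crowding out so strong that a region's share in an industry falls when that industry's shock improves.

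A leading example satisfies both:

$$s_{\ell n}(g)=\frac{\xi_{\ell n}\exp\{\theta_\ell(g_n+\nu_{\ell n})\}}{\sum_j\xi_{\ell j}\exp\{\theta_\ell(g_j+\nu_{\ell j})\}},$$

with predetermined $\xi_{\ell n}\ge0$, $\theta_\ell>0$, and $\nu_{\ell n}$. The cost is $C_\ell(v)=\theta_\ell^{-1}\sum_nv_n\log(v_n/\xi_{\ell n})-\sum_n v_n\nu_{\ell n}$. With $\theta_\ell=1$ and $\nu_{\ell n}=0$, these are the post-shock employment shares in the model of BHJ's Appendix A.7.

In general $\theta_\ell$ measures flexibility, and $g_n+\nu_{\ell n}$ is a noisy forecast. It can also be a rescaled lagged shock, if current and lagged shocks are jointly Gaussian and positively correlated. Assumption 2 further allows the exponential to be replaced by any positive nondecreasing function of $g_n$ specific to the pair $(\ell,n)$.

## 3 A One-Sided SSIV Framework

Fix predetermined regional weights $\omega_\ell\ge0$ that sum to one, and predetermined reference weights $\tau\in\Delta$. The default is $\tau_n=1/N$. Define

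$$R(g)=\sum_\ell\omega_\ell\,\mathbf s_\ell(g),\qquad a(g)=R(g)-\tau,$$

and write $R$ and $a$ for the observed values. Exchanging the order of summation, as in BHJ, gives

$$a'g=\sum_\ell\omega_\ell z_\ell-\sum_n\tau_ng_n .$$

This statistic compares the shocks received by a group of regions with those received by a passive portfolio. We reject when it is too low.

### 3.1 Optimizing Shares and a Known Assignment Process

**Assumption 3** *(Known assignment)*: For some observed statistic $U$, the distribution $G$ of $g$ given $(\mathcal I,U)$ is known.

If the shocks are exchangeable given $\mathcal I$, we take $U$ to be their unordered values, and $G$ is uniform over permutations. Assumption 3 also covers permutations within strata, permutations of whole clusters, and known distributions with any correlation structure. The usual randomization *p*-value is

$$p={\Pr}^*\big(a'g^*\le a'g\big),\qquad g^*\sim G,$$

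with $a$ held at its observed value. This calculation ignores that the shares would have been different under $g^*$.

**Proposition 1** Suppose Assumption 3 holds, and let $\alpha\in(0,1)$.

(a) Under Assumption 1, $\Pr(p\le\alpha\mid\mathcal I)\le\alpha$.

(b) Suppose only that the law of supply holds: $(\mathbf s_\ell(g)-\mathbf s_\ell(\tilde g))'(g-\tilde g)\ge0$ for all $\ell$ and $g,\tilde g\in\mathcal G$. Then $\Pr(p\le\alpha\mid\mathcal I)\le2\alpha$. For every $\alpha\le1/2$, some design attains this bound.

*Proof.* Condition on $(\mathcal I,U)$. For (a), define the value function

$$\Pi(g)=\sum_\ell\omega_\ell\max_{v\in\Delta}\{v'g-C_\ell(v)\}-\tau'g .$$

The shares chosen at $g$ remain available at $g^*$, and $\omega_\ell\ge0$. Hence

$$\Pi(g^*)\ge\Pi(g)+a(g)'(g^*-g).$$

It follows that $\Pi(g^*)\le\Pi(g)$ implies $a(g)'g^*\le a(g)'g$. Thus $p\ge F_\Pi(\Pi(g))$, where $F_\Pi$ is the distribution function of $\Pi(g^*)$. Since $g\sim G$, we have $\Pr(F_\Pi(\Pi(g))\le\alpha)\le\alpha$. For (b), see Appendix A.1. ∎

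A researcher who knew every region's cost could run an exact test based on the group's net payoff $\Pi$. The proof shows that the naive test rejects only when this infeasible test does. It places no condition on the number of shocks, the Herfindahl index, or the strength of the response. Part (b) shows that optimization matters: the law of supply is one of its implications, and that implication alone gives a weaker guarantee.

### 3.2 Independent Shocks with Unknown Distributions

We next let the shocks have unknown and different distributions, with means that depend on predetermined shock-level controls $q_n$. These include a constant. Let $H$ be the $N\times N$ least-squares projection matrix on the $q_n$.

**Assumption 4** *(Independent bounded shocks)*: Given $\mathcal I$, the $g_n$ are independent with means $q_n'\mu$. For fixed constants $B$ and $\kappa$, $|g_n-q_n'\mu|\le B$ and $H_{nn}\le\kappa/N$ for all $n$.

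With $\hat a=(I-H)a$ and $\hat g=(I-H)g$, the heteroskedasticity-robust score statistic is

$$t=\frac{\sum_n\hat a_n\hat g_n}{\hat V^{1/2}},\qquad\hat V=\sum_n\hat a_n^2\hat g_n^2 ,$$

with $t=0$ if $\hat V=0$. We consider a sequence of designs indexed by $L$, along which $N$ and $K$ may grow. Let $\Phi$ be the standard normal distribution function and $c_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 2** Suppose Assumptions 2 and 4 hold. Suppose a non-random sequence $\bar R$ satisfies $\max\{R_n(g),\tau_n\}\le\bar R$ for all $n$ and $g\in\mathcal G$, and that $K\bar R/\hat V^{1/2}\xrightarrow{p}0$. Then, for every real $c$,

$$\limsup_{L\to\infty}\Pr(t\le c)\le\Phi(c).$$

*Proof.* See Appendix A.2. ∎

The rate condition says that no single shock matters, as in Assumption B5 of BHJ. Here it also restricts counterfactual industry sizes. If $\bar R$ and $\hat V$ are both of order $1/N$, it allows $K=o(\sqrt N)$.

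The statistic itself need not be asymptotically normal, and it may diverge to $+\infty$. The intuition for the bound is that shock $n$ can disturb the other shares only by moving its own share. That own effect pushes $t$ upward. When each industry is small, the upward push outweighs all of the disturbances that accompany it.

## 4 Shock-Level Inference with Feedback

For a candidate effect $b$, let $r_\ell(b)=y_\ell^\perp-bx_\ell^\perp$ and $\rho(b)=\max_\ell|r_\ell(b)|$. At the true value, $r_\ell(\beta)=\varepsilon_\ell^\perp$ is predetermined. Any nonnegative weights constructed from these residuals can therefore be used in Section 3. A convenient pair is

$$\omega_\ell^\pm(b)=e_\ell\left(1\pm\frac{r_\ell(b)}{\rho(b)}\right),$$

with $0/0=0$. Both sets of weights sum to one. Let $CS$ be the set of $b$ for which neither lower-tail test rejects at level $\alpha/2$. Define the exposure gap as

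$$\hat m=\sum_n(s_n-\tau_n)g_n ,$$

and let $S_g^2=(N-1)^{-1}\sum_n(g_n-\bar g)^2$, where $\bar g$ is the unweighted mean shock.

**Proposition 3** Suppose $\hat\pi\neq0$, and consider either of two cases:

- (i) Assumption 1 holds, the shocks are exchangeable given $\mathcal I$, and $CS$ uses permutation tests. Let $k=(2/\alpha)^{1/2}S_g$.
- (ii) The conditions of Proposition 2 hold with $q_n=1$ for both $\omega^+(\beta)$ and $\omega^-(\beta)$, and $CS$ uses *t*-tests. Let $k=c_{\alpha/2}\max_n|g_n-\bar g|$.

Then:

(a) $\Pr(\beta\in CS)\ge1-\alpha$, in finite samples in case (i) and asymptotically in case (ii).

(b) Let $A=\max\{0,\ \hat m+k(\|s\|+\|s-\tau\|)\}$. Every $b\in CS$ satisfies $|\hat\pi|\,|b-\hat\beta|\le A\rho(b)$. In particular, whenever the denominator is positive,

$$|b-\hat\beta|\le\frac{A\,\rho(\hat\beta)}{|\hat\pi|-A\max_\ell|x_\ell^\perp|}. \tag{2}$$

(c) If $\hat\pi\xrightarrow{p}\pi\ne0$, and $S_g$ and $\max_\ell|\varepsilon_\ell^\perp|$ are $O_p(1)$, then

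$$\hat\beta-\beta=O_p\big(\max\{\hat m,0\}+\|s\|+\|\tau\|\big).$$

*Proof.* Part (a) follows from Propositions 1 and 2 and a union bound.

For (b), we first show that a test fails to reject only if $a'g\ge-k\|a\|$. In case (i), $a'g^*$ has permutation mean zero and variance $S_g^2\|a\|^2$, because $\sum_na_n=0$. The claim then follows from Chebyshev's inequality. In case (ii) it follows from $\hat a=a$ and $\hat V^{1/2}\le\|a\|\max_n|g_n-\bar g|$.

If $\rho(b)=0$, then $b=\hat\beta$ and there is nothing to prove. Otherwise the two tests use

$$a_n^\pm=s_n-\tau_n\pm\frac{1}{\rho(b)}\sum_\ell e_\ell s_{\ell n}r_\ell(b). \tag{3}$$

The last term is at most $s_n$ in absolute value, so $\|a^\pm\|\le\|s-\tau\|+\|s\|$. Moreover,

$$(a^\pm)'g=\hat m\pm\hat\pi(\hat\beta-b)/\rho(b).$$

Requiring that neither test reject gives the first inequality. Inequality (2) follows from $\rho(b)\le\rho(\hat\beta)+|b-\hat\beta|\max_\ell|x_\ell^\perp|$.

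For (c), parts (a) and (b) give $|\hat\pi||\hat\beta-\beta|\le A\max_\ell|\varepsilon^\perp_\ell|$ with probability at least $1-\alpha-o(1)$, and $\alpha$ is arbitrary. ∎

With $\tau_n=1/N$, both $\|\tau\|$ and $\|s-\tau\|$ are at most $\|s\|$. Part (c) then says that SSIV is consistent when the observed Herfindahl index and exposure gap vanish. The reason is that every region's response moves its expected instrument in the same direction. Responses cannot offset each other, so a small total limits how much can be concentrated in regions with high or low residuals.

Equation (3) also connects $CS$ to standard practice. Suppose $\tau$ contains earlier national industry sizes and these have not changed, so that $s=\tau$. The two *t*-statistics are then negatives of each other. They equal plus and minus the null-imposed statistic of Adão et al. (2019) and BHJ, except that the shocks are centered at their unweighted mean.

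## 5 Optimality in a Benchmark Design

We now ask whether another method could extract more from the same assumptions. Let $N$ be even, $e_\ell=1/L$, $w_\ell=1$, and $\tau_n=1/N$. Let $\mathcal M$ be the class of models in which:

- a uniformly random half of the shocks equal $1$ and the rest equal $-1$, independently of $\mathcal I$;
- Assumptions 1 and 2 both hold on $\mathcal G=[-1,1]^N$, with $K=2$.

A test or confidence set is *feedback-robust* if it has its nominal level throughout $\mathcal M$.

We evaluate such procedures on data with fully specialized regions. For a distribution $P$ of $(y,x,z)$ with $z\in\{-1,1\}$, define the data distribution $\mathcal D(P)$ as follows. Given $g$, the regions are independent, $(y_\ell,x_\ell,z_\ell)\sim P$, and region $\ell$ has a single industry $n(\ell)$, drawn uniformly from those with $g_n=z_\ell$.

### 5.1 The Identified Set

Define

$$\Theta(P)=\big\{b:\ \mathbb E_P[z\mid y-bx]\ge0\text{ almost surely}\big\}.$$

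**Proposition 4**

(a) For every $b\in\Theta(P)$, every $L$, and every even $N$, some model in $\mathcal M$ with $\beta=b$ generates $\mathcal D(P)$. Under $\mathcal D(P)$, any feedback-robust confidence set therefore contains $b$ with probability at least $1-\alpha$.

(b) There is a feedback-robust confidence set, built from the tests of Proposition 1 without knowledge of $P$, that excludes each fixed $b\notin\Theta(P)$ with probability tending to one as $L,N\to\infty$.

(c) If the share responses are unrestricted, then for every real $b$ some model with $\beta=b$ generates $\mathcal D(P)$.

*Proof.* See Appendix A.3. ∎

This shows that the exposure gap in (2) cannot be removed. Let $(x,y)$ be uniform on the unit disk and $\mathbb E[z\mid x,y]=m+\lambda x$, with $0\le 4m<\lambda\le1/2$. Then $\hat\beta$, $\hat m$, and $\hat\pi$ converge in probability to $0$, $m$, and $\lambda/4$. By symmetry, $\mathbb E[x\mid y-bx=u]=-bu/(1+b^2)$ for $|u|<\sqrt{1+b^2}$. Hence

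$$\Theta(P)=\left\{b:\ |b|\le m\big/\sqrt{\lambda^2-m^2}\right\}.$$

The right side of (2) converges to $4m/(\lambda-4m)$. As $m\to0$, this exceeds the smallest possible radius by a factor tending to four.

### 5.2 The Cost of Robustness

Allowing for feedback has a cost even when there is none. Let $P_L$ be the distribution in which $z$ is a random sign, $x=z$, and $y=hz/\sqrt L+\varepsilon$. Here $h>0$, and $\varepsilon$ is standard normal and independent of $z$. The data $\mathcal D(P_L)$ arise from predetermined shares with $\beta=h/\sqrt L$.

**Proposition 5** Let $L,N\to\infty$. Any feedback-robust level-$\alpha$ test of $\beta=0$ has limiting power against $\mathcal D(P_L)$ of at most

$$\Phi\big(h/\sqrt2-c_\alpha\big).$$

The permutation test of Proposition 1 with $\omega_\ell\propto\max\{-y_\ell,0\}$ attains this bound. Among tests that need only be valid with predetermined shares, the highest limiting power is $\Phi(h-c_\alpha)$.

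*Proof.* See Appendix A.4. ∎

A positive effect produces two patterns: regions with high outcomes have good shocks, and regions with low outcomes have bad shocks. The first could equally arise because successful regions are more flexible. The second cannot be produced by optimization. Only the low-outcome half of the sample is therefore informative.

## 6 Responsive Shares in Practice

A researcher concerned about anticipation can start by reporting the exposure gap alongside the Herfindahl index and the first-stage covariance. She can then report $CS$, which needs only the shock-level aggregates in (3). Earlier national industry sizes, if they are predetermined, are a natural choice of $\tau$ even when earlier regional shares are unavailable. The regression weights and regional controls must also be predetermined. In particular, the control $\sum_ns_{\ell n}q_n$ recommended by BHJ is now an outcome, which is why Proposition 2 adjusts for $q_n$ at the shock level.

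The bound (2) need not be narrow. For the Autor et al. (2013) setting, BHJ report exposure-weighted mean import shocks of 3.6 and 12.6 in the two periods. Their unweighted hierarchical model gives means of 4.65 and 16.87, with standard errors of 1.38 and 3.34. Since import growth is adverse, these differences have the sign that anticipation would produce, although sampling error could explain them. They are comparable to the first-stage covariance of about 2.4 implied by BHJ's Table 1 and Figure C1.

This comparison is only indicative, since that application has incomplete shares and clustered shocks, which Proposition 3 does not cover. It suggests that the case against anticipation there must rest on the ten-year lag. The method is better suited to designs where each observation is exposed to few shocks, so that the first-stage covariance is large.

## 7 Conclusion

Random shocks can remain informative when exposure shares respond to them. With optimizing shares and a known assignment process, one tail of the usual randomization test keeps its level. With bounded cross effects and many independent bounded shocks, the same holds asymptotically for a shock-level *t*-test. Applying these tests to residual-weighted groups of regions gives confidence sets for a constant treatment effect without any pre-shock shares. Our optimality results concern binary shocks and specialized regions; the sharp identified set for general share matrices remains open.

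## A Appendix Proofs

### A.1 Proposition 1(b)

Condition on $(\mathcal I,U)$. Let $\mathcal R$ be the set of shock vectors at which $p\le\alpha$, and let $g$ and $g^*$ be independent draws from $G$. Averaging the law of supply over regions gives

$$a(g)'(g-g^*)+a(g^*)'(g^*-g)\ge0,$$

so at least one of the two terms is nonnegative. By symmetry,

$$G(\mathcal R)^2\le2\Pr\big(g\in\mathcal R,\ a(g)'g^*\le a(g)'g\big)\le2\alpha\,G(\mathcal R).$$

Hence $G(\mathcal R)\le2\alpha$.

To attain the bound, take one region, $N=4$, and $\tau_n=1/4$. Let $v_1,v_2,v_3$ be orthonormal vectors whose coordinates sum to zero, and let $J=v_2v_1'-v_1v_2'$. On $\mathcal G=\{g:\|Jg\|\le1\}$ define

$$\mathbf s(g)=\tau+(Jg+v_3)/8 .$$

This vector lies in $\Delta$. It satisfies the law of supply with equality, because $J$ is skew-symmetric.

Let $g=u+2\zeta v_3$, where $u$ is uniform on the unit circle in the span of $v_1$ and $v_2$, and $\zeta\in\{0,1\}$ is independent of $u$ with $\Pr(\zeta=0)=2\alpha$. When $\zeta=0$ we have $a'g=0$ and $8a'g^*=(Ju)'u^*+2\zeta^*$. The latter is nonpositive exactly when $\zeta^*=0$ and $(Ju)'u^*\le0$, which has probability $\alpha$. Thus $p=\alpha$ on an event of probability $2\alpha$. ∎

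### A.2 Proposition 2

We first prove a one-sided normal approximation. Let $Z$ be standard normal with density $\varphi$. Let $f$ be a nonincreasing, continuously differentiable function that equals one on $(-\infty,c]$ and zero on $[c+\eta,\infty)$, for some $\eta>0$.

**Lemma A1** Let $X_1,\dots,X_N$ be independent with mean zero, taking values in intervals $J_n\subseteq[-1,1]$. Let $a:\prod_nJ_n\to[-\bar a,\bar a]^N$ satisfy (1), in place of $\mathbf s_\ell$, for some $K\ge1$. For a constant $d>0$, set

$$T=\sum_na_n(X)X_n,\qquad D^2=d^2+\sum_na_n(X)^2X_n^2 .$$

There are positive constants $\delta_f$ and $C_f$, depending only on $f$, such that $K\bar a/d\le\delta_f$ implies

$$\mathbb E f(T/D)\le\mathbb Ef(Z)+C_f\big(\bar a/d+\mathbb E[d^2/D^2]\big).$$

*Proof.* Write $W=T/D$ and $\delta=\bar a/d$.

*Step 1: The Stein equation.* Define

$$\psi(w)=\frac1{\varphi(w)}\int_{-\infty}^w\big(f(v)-\mathbb Ef(Z)\big)\varphi(v)\,dv,$$

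so that $\psi'(w)-w\psi(w)=f(w)-\mathbb Ef(Z)$. The integrand integrates to zero over the real line and changes sign once, from positive to negative. Hence $\psi>0$.

Outside $[c,c+\eta]$, $\psi(w)$ is a positive multiple of $M(-w)$ on the left and of $M(w)$ on the right, where $M(v)=\int_0^\infty e^{-vr-r^2/2}dr$ is the Mills ratio. As $v\to\infty$ we have $vM(v)\to1$ and $|M'(v)|\le v^{-2}$. Also $\psi''=\psi+w\psi'+f'$. So there is a constant $C$, depending only on $f$, such that for all $w$,

$$0<\psi(w)\le C,\qquad|\psi''(w)|\le C,\qquad(1+|w|)\,|\psi'(w)|\le C\psi(w). \tag{4}$$

Let $F(T,D)=\psi(T/D)/D$ and $C_1=C+1$. By (4), on the half-plane $D\ge d$,

$$|\partial_T\log F|+|\partial_D\log F|\le C_1/d. \tag{5}$$

We take $\delta_f=1/(2C_1)$, so that $2C_1K\delta\le1$ and $\delta\le1/2$.

*Step 2: Own effects absorb cross effects.* Write $a_n=a_n(X)$ and $F=F(T,D)$. Let $a^{(n)}$, $T^{(n)}$, $D^{(n)}$, and $F^{(n)}$ be the values obtained when $X_n$ is replaced by zero everywhere, including inside $a(\cdot)$. These are independent of $X_n$. Also define

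$$\tilde T_n=T-a_nX_n,\qquad\tilde D_n^2=D^2-a_n^2X_n^2,\qquad\tilde F_n=F(\tilde T_n,\tilde D_n),$$

which drop the $n$th summand but keep the realized weights.

Since $W\psi(W)=\sum_nX_na_nF$ and $\mathbb E[X_na_n^{(n)}F^{(n)}]=0$,

$$\mathbb E[W\psi(W)]=\sum_n\mathbb E\Big[X_na_n(F-\tilde F_n)+X_na_n(\tilde F_n-F^{(n)})+X_n(a_n-a_n^{(n)})F^{(n)}\Big]. \tag{6}$$

Let $\Lambda_n=|a_n-a_n^{(n)}|\le2\bar a$. By (1), $a_n$ is nondecreasing in $X_n$. The third term in the brackets therefore equals $|X_n|\Lambda_nF^{(n)}$.

Condition (1) also gives $\|a-a^{(n)}\|_1\le K\Lambda_n$. By the triangle inequality and $|X_j|\le1$,

$$|\tilde T_n-T^{(n)}|\le K\Lambda_n,\qquad|\tilde D_n-D^{(n)}|\le K\Lambda_n .$$

Hence, by (5),

$$|\log\tilde F_n-\log F^{(n)}|\le C_1K\Lambda_n/d\le2C_1K\delta\le1.$$

Using $|e^v-1|\le2|v|$ for $|v|\le1$, we obtain

$$|X_na_n(\tilde F_n-F^{(n)})|\le2C_1K\delta\,|X_n|\Lambda_nF^{(n)}\le|X_n|\Lambda_nF^{(n)} .$$

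The second and third terms in (6) thus have a nonnegative sum, and

$$\mathbb E[W\psi(W)]\ge\sum_n\mathbb E\big[X_na_n(F-\tilde F_n)\big]. \tag{7}$$

*Step 3: Expansion.* Let $u_n=a_nX_n/D$. Then $|u_n|\le\delta$ and $\sum_nu_n^2=1-d^2/D^2$. With $\lambda_n=(1-u_n^2)^{-1/2}$,

$$X_na_n(F-\tilde F_n)=u_n\big[\psi(W)-\lambda_n\psi\big(\lambda_n(W-u_n)\big)\big].$$

For any $v$, the map $\lambda\mapsto\lambda\psi(\lambda v)$ has derivative $\psi(\lambda v)+\lambda v\psi'(\lambda v)$, which is bounded by $C+C^2$ in absolute value. Moreover $0\le\lambda_n-1\le u_n^2$, because $u_n^2\le1/4$. Finally,

$$|\psi(W)-\psi(W-u_n)-u_n\psi'(W)|\le Cu_n^2/2 .$$

With $C_2=2C+C^2$, these bounds give

$$\big|X_na_n(F-\tilde F_n)-u_n^2\psi'(W)\big|\le C_2|u_n|^3 .$$

Since $\sum_n|u_n|^3\le\delta$, inequality (7) yields

$$\mathbb E[W\psi(W)]\ge\mathbb E\big[(1-d^2/D^2)\psi'(W)\big]-C_2\delta .$$

By the Stein equation and $|\psi'|\le C^2$,

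$$\mathbb Ef(W)-\mathbb Ef(Z)=\mathbb E[\psi'(W)-W\psi(W)]\le C^2\,\mathbb E[d^2/D^2]+C_2\delta .$$

This proves the lemma. ∎

*Proof of Proposition 2.* Rescale the shocks so that $B=1$, and set $X_n=g_n-q_n'\mu$. Then $\hat g=(I-H)X$ and $\hat a'\hat g=\hat a'X$. We check that $\hat a=(I-H)(R-\tau)$, as a function of $X$, satisfies the conditions of Lemma A1.

Since $H$ is a projection, $|H_{nj}|\le(H_{nn}H_{jj})^{1/2}\le\kappa/N$. We also have $\|a\|_1\le2$ and $\bar R\ge1/N$. Therefore

$$|\hat a_n|\le\bar R+2\kappa/N\le\bar a,\qquad\text{where }\bar a=(1+2\kappa)\bar R .$$

It follows that $\hat V^{1/2}\le\bar a\sqrt N$, so the rate condition forces $K/\sqrt N\to0$. In particular, $\kappa K/N\le1/2$ for large $L$.

Now raise $g_n$, and let $v$ be the resulting change in $R$. Averaging (1) over regions gives $\|v\|_1\le Kv_n$. The change in $\hat a$ is $\hat v=(I-H)v$, which satisfies

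$$\hat v_n\ge v_n-\frac\kappa N\|v\|_1\ge\frac{v_n}2,\qquad\|\hat v\|_1\le(1+\kappa)\|v\|_1\le2(1+\kappa)K\hat v_n .$$

Thus $\hat a$ satisfies (1) with constant $2(1+\kappa)K$.

Because $K\bar R/\hat V^{1/2}\xrightarrow{p}0$, we can choose a non-random sequence $d$ with $K\bar R/d\to0$ and $d/\hat V^{1/2}\xrightarrow{p}0$. Let $V=\sum_n\hat a_n^2X_n^2$, $T=\hat a'X$, and $D^2=d^2+V$. Since $\mathbb E\|HX\|^2\le\kappa$,

$$|\hat V^{1/2}-V^{1/2}|\le\bar a\|HX\|=O_p(\bar R)=o_p(\hat V^{1/2}).$$

Hence $D/\hat V^{1/2}\xrightarrow{p}1$, and $\mathbb E[d^2/D^2]\to0$ by bounded convergence.

Apply Lemma A1 conditionally on $\mathcal I$ and take expectations. For all $c$ and $\eta>0$,

$$\limsup\Pr(T/D\le c)\le\mathbb Ef(Z)\le\Phi(c+\eta).$$

Since $T/D=t\,\hat V^{1/2}/D$, the event $t\le c$ implies $T/D\le c+\eta$, outside an event of vanishing probability. So $\limsup\Pr(t\le c)\le\Phi(c+2\eta)$. Letting $\eta\to0$ completes the proof. ∎

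### A.3 Proposition 4

(a) Write $m_b(u)=\mathbb E_P[z\mid y-bx=u]$, which lies in $[0,1]$ for $b\in\Theta(P)$. Independently across regions and of $g$, draw:

- a residual $\varepsilon_\ell$ from the distribution of $y-bx$ under $P$;
- a type, which is *flexible* with probability $m_b(\varepsilon_\ell)$ and *rigid* otherwise;
- an independent, uniformly random ranking $\mathrm{rk}_\ell(n)\in\{1,\dots,N\}$ of the industries.

The cost of specializing in industry $n$ is $\mathrm{rk}_\ell(n)/N$ for a flexible region and $3\,\mathrm{rk}_\ell(n)$ for a rigid one. All other share vectors have infinite cost. Regions maximize, breaking ties by rank. Assumption 1 holds by construction. Raising $g_n$ either leaves the choice unchanged or switches it to $n$, so Assumption 2 holds with $K=2$.

A rigid region takes its first-ranked industry. A flexible region takes its first-ranked industry among those with $g_n=1$. Hence $\mathbb E[z_\ell\mid g,\varepsilon_\ell]=m_b(\varepsilon_\ell)$. Because $z_\ell$ is binary, $(\varepsilon_\ell,z_\ell)$ given $g$ has the distribution of $(y-bx,z)$ under $P$. Given $(g,\varepsilon_\ell,z_\ell)$, the chosen industry is uniform among those with $g_n=z_\ell$.

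Finally, use independent noise to draw $x_\ell$ from the distribution of $x$ under $P$ given $y-bx=\varepsilon_\ell$ and $z=z_\ell$. Set $y_\ell=bx_\ell+\varepsilon_\ell$. The data then have distribution $\mathcal D(P)$.

(b) Enumerate the intervals $(u,v]$ with rational endpoints as $I_1,I_2,\dots$. For each $j$, let $L_j$ be the number of regions with $y_\ell-bx_\ell\in I_j$. Let $p_j$ be the permutation *p*-value with equal weights on those regions, and set $p_j=1$ if $L_j=0$. Exclude $b$ if $p_j\le2^{-j}\alpha$ for some $j$. Proposition 1(a) and a union bound give coverage.

Suppose $b\notin\Theta(P)$. A finite signed measure that is nonnegative on every $I_j$ is nonnegative on all Borel sets. Hence $\mathbb E_P[z\mathbf 1\{y-bx\in I_j\}]<0$ for some $j$. For this $j$, $L_j\xrightarrow{p}\infty$, and $a'g$ is the mean of $z_\ell$ in the group. It converges in probability to a negative constant.

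Given $g$ and all $(y_\ell,x_\ell,z_\ell)$, two distinct regions share an industry with probability at most $2/N$. The conditional expectation of $\|R\|^2$ is thus at most $1/L_j+2/N$. Since $\|a\|\le\|R\|$, Chebyshev's inequality gives, with probability tending to one,

$$p_j\le S_g^2\|a\|^2/(a'g)^2\xrightarrow{p}0 .$$

(c) Repeat the construction in (a), making a region flexible with probability $|m_b(\varepsilon_\ell)|$. A flexible region now takes its first-ranked industry among those whose shock has the sign of $m_b(\varepsilon_\ell)$. ∎

### A.4 Proposition 5

Write $\beta_L=h/\sqrt L$, $y^+=\max\{y,0\}$, and $y^-=\max\{-y,0\}$. Under $P_L$, Bayes' rule gives $\mathbb E[z\mid y]=\tanh(\beta_Ly)$.

*Upper bound.* Let $P_L^0$ have the same marginal distribution of $y$, with $x=z$ and $\mathbb E[z\mid y]=\tanh(\beta_Ly^+)$. Then $0\in\Theta(P_L^0)$. By Proposition 4(a), any feedback-robust test rejects with probability at most $\alpha$ under $\mathcal D(P_L^0)$.

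The log likelihood ratio of $\mathcal D(P_L)$ to $\mathcal D(P_L^0)$ is

$$\sum_{\ell:\,y_\ell<0}\big\{\beta_Ly_\ell z_\ell-\log\cosh(\beta_Ly_\ell)\big\}=-hT_L-\frac{h^2}4+o_p(1),\qquad T_L=\frac1{\sqrt L}\sum_\ell y_\ell^-z_\ell .$$

This expansion holds under both distributions, because $\mathbb E(y^-)^2\to1/2$ and $\mathbb Ey^4$ is bounded.

Under $P_L^0$ we have $\mathbb E[y^-z]=0$. Under $P_L$ we have

$$\sqrt L\,\mathbb E[y^-z]=\sqrt L\,\mathbb E[y^-\tanh(\beta_Ly)]\to-h/2.$$

By Lyapunov's theorem, $T_L$ converges in distribution to $\mathcal N(0,1/2)$ in the first case and to $\mathcal N(-h/2,1/2)$ in the second. By the Neyman–Pearson lemma, the limiting power is at most

$$\Pr\big(\mathcal N(-h/2,1/2)\le-c_\alpha/\sqrt2\big)=\Phi(h/\sqrt2-c_\alpha).$$

*Attainment.* The permutation test compares $T_L$ with the distribution of $T_L^*=L^{-1/2}\sum_\ell y_\ell^-g^*_{n(\ell)}$. Following Hoeffding (1952), let $g^{**}$ be a second, independent permutation, with statistic $T_L^{**}$.

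Given $(g,g^*,g^{**})$, the pairs $(y_\ell^-g^*_{n(\ell)},\,y_\ell^-g^{**}_{n(\ell)})$ are independent and identically distributed, with bounded fourth moments. Their second moments tend to $1/2$. Their first and cross moments are given by

$$\mathbb E[y_\ell^-g^*_{n(\ell)}]=\mathbb E[y^-z]\,\frac{g'g^*}N,$$

$$\mathbb E[(y_\ell^-)^2g^*_{n(\ell)}g^{**}_{n(\ell)}]=\mathbb E[(y^-)^2]\,\frac{(g^*)'g^{**}}N+\mathbb E[(y^-)^2z]\,\frac{\sum_ng_ng_n^*g_n^{**}}N .$$

The inner product of two independent permutations of the shocks is $o_p(N)$, and $\mathbb E[(y^-)^2z]\to0$. So the first expression is $o_p(L^{-1/2})$, as is its analog for $g^{**}$, and the second is $o_p(1)$. It follows that $(T_L^*,T_L^{**})$ converges to a pair of independent $\mathcal N(0,1/2)$ variables.

At each point $v$, the permutation distribution function therefore has mean tending to $\Phi(\sqrt2v)$ and second moment tending to $\Phi(\sqrt2v)^2$. It converges in probability to $\Phi(\sqrt2v)$, and the convergence is uniform because the limit is continuous. Thus $p=\Phi(\sqrt2T_L)+o_p(1)$, and the power tends to $\Phi(h/\sqrt2-c_\alpha)$.

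*Predetermined shares.* Repeat both arguments with $-y$ in place of $y^-$, and with $z$ a random sign independent of $y$ under $P_L^0$. The construction in Appendix A.3 then has only rigid regions, so it belongs to the smaller null. The two limits of $T_L$ become $\mathcal N(0,1)$ and $\mathcal N(-h,1)$, which gives the bound $\Phi(h-c_\alpha)$. The permutation test based on this $T_L$ is valid with predetermined shares and attains the bound. ∎
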